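# A Short Proof of the Oracle Inequality for Graph Trend Filtering with Non-Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varma, Lee, Kovačević and Chi stated an oracle inequality for the stationary points of vector-valued graph trend filtering with non-convex penalties. We give a short proof, based on an orthogonal decomposition of the error and one inequality for a single row of the difference signal. The printed statement is false and needs two corrections. A chi-squared quantile must replace its null-space term, and the regularization parameter must be raised when the penalty is strongly non-convex. A factor below three suffices. With these corrections we prove the inequality with its original coefficients, for every graph, order, signal dimension and penalty originally allowed. Counterexamples show that neither correction can be omitted.

**Index Terms:** graph trend filtering, oracle inequality, weakly convex penalty, stationary point.

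## I. Introduction

A signal on a network often varies little inside groups of nodes and changes abruptly between them. Graph trend filtering (GTF) [2] denoises such a signal by penalizing the $\ell_1$ norm of its graph differences. Since this penalty also shrinks large jumps, Varma, Lee, Kovačević and Chi [1] replaced it by non-convex penalties such as SCAD [3] and MCP [4], and allowed a vector at each node. Their main result [1, Theorem 1] bounds the error of any stationary point by the error of an arbitrary comparison signal, plus terms measuring the complexity of that signal.

This paper simplifies the proof of that result and corrects its statement. The contributions are the following.

- We prove the oracle inequality by one short computation that covers scalar and vector signals together (Theorem 1). Non-convexity enters only through an inequality in $\mathbb R^d$, and the only probabilistic estimate is a Gaussian union bound.
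- We show that the printed statement fails for two independent reasons (Proposition 2), so it cannot be proved verbatim. Theorem 1 differs from it in exactly the two corresponding places.
- We show that the printed regularization parameter still gives an oracle inequality for all admissible penalties, with larger constants (Proposition 1).

Section II discusses earlier work, and Section III describes the estimator. Section IV states the results and compares them with [1]. Section V concludes. All proofs are in the Appendix.

For a matrix $A$, we write $A_\ell$ for row $\ell$, $A_T$ for the rows indexed by $T$, and $A^\dagger$ for the pseudo-inverse. The spectral and Frobenius norms are $\|A\|$ and $\|A\|_{\rm F}$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

## II. Related Work and Connections

The closest work is [1], whose argument adapts the analysis of total variation denoising by Hütter and Rigollet [5]. We know of no other proof offered for the non-convex result. Like these papers, we obtain leading constant one by combining first-order optimality with polarization, a device also used in [6], [7]. The compatibility factor and the bound on the noise through the pseudo-inverse are taken from [5], [1]. The separation of the null space by orthogonality appears for convex GTF in [2]. Further oracle inequalities for convex graph penalties are given in [8], [9].

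Loh and Wainwright [10] studied stationary points under the class of penalties considered here. The elementary properties of these penalties that we use are standard from their work, as is the idea of keeping the regularization parameter a constant factor above the noise. We rederive the properties. Elsener and van de Geer [11] proved sharp oracle inequalities for stationary points when the loss is non-convex and the penalty is a norm.

Our simplification is to pair the noise with the subgradient in each row before estimating either. In [1], the noise is first bounded globally in $\ell_1$. That bound is converted into the penalty, three penalty terms are split over a set and its complement, and one part is converted back to $\ell_1$. A null-space cross term is carried through the argument, and the vector case needs a second pass. Here each row is bounded once and no cross term arises.

## III. Vector-Valued GTF with Non-convex Penalties

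Let $G$ be a graph with $n$ nodes, at least one edge, $C_G$ connected components and oriented incidence matrix $\Delta$. The graph difference operators are $\Delta^{(1)}=\Delta$ and

$$
\Delta^{(k+1)}=\begin{cases}\Delta^\top\Delta^{(k)},&k\text{ odd},\\ \Delta\,\Delta^{(k)},&k\ge 2\text{ even}.\end{cases}
$$

Fix $k\ge0$ and write $D=\Delta^{(k+1)}\in\mathbb R^{r\times n}$. Its null space has dimension $C_G$. We observe

$$
Y=B^\star+E\in\mathbb R^{n\times d},
$$

where the entries of $E$ are independent $\mathcal N(0,\sigma^2)$ variables. The GTF objective is

$$
\tfrac12\|Y-B\|_{\rm F}^2+h(DB),\qquad h(A)=\sum_\ell\rho(\|A_\ell\|_2). \tag{1}
$$

Scalar GTF is the case $d=1$. The hypotheses on $\rho$ are those of [1].

**Assumption 1.** The penalty $\rho:\mathbb R\to\mathbb R$ has the following properties.

(a) It is even, vanishes at $0$, and is non-decreasing on $[0,\infty)$.

(b) On $(0,\infty)$ it is differentiable and $\rho(t)/t$ is non-increasing. Moreover, $\rho'(t)\to\lambda$ as $t\downarrow0$.

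(c) The function $\rho(t)+\frac\mu2t^2$ is convex, where $\mu>0$.

We set $\rho'(0)=\lambda$. One example is MCP, for which $\rho'(t)=(\lambda-\mu t)_+$ on $[0,\infty)$.

A vector $z\in\mathbb R^d$ is a *subgradient at $u$* of $\rho(\|\cdot\|_2)$ if

$$
z=\rho'(\|u\|_2)\frac{u}{\|u\|_2}\quad\text{when }u\ne0,\qquad \|z\|_2\le\lambda\quad\text{when }u=0. \tag{2}
$$

As in [1], $\widehat B$ is a *stationary point* if zero belongs to the subdifferential of (1) at $\widehat B$. This means that

$$
Y-\widehat B=D^\top Z, \tag{3}
$$

where each row $Z_\ell$ is a subgradient at $(D\widehat B)_\ell$.

## IV. Theoretical Guarantees

Let $\zeta_k$ be the largest Euclidean norm of a column of $D^\dagger$. For $\delta\in(0,1)$, put

$$
\alpha=\mu\|D\|^2,\qquad \lambda_0=\sigma\zeta_k\sqrt{2d\log(edr/\delta)}.
$$

Let $q_\delta$ be the number that a $\chi^2$ variable with $dC_G$ degrees of freedom exceeds with probability $\delta$.

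### A. Error Rates of Stationary Points

**Definition 1** (Compatibility factor [1], [5]). For nonempty $T\subseteq\{1,\dots,r\}$, let $\kappa_T$ be the largest number such that

$$
\kappa_T\sum_{\ell\in T}\|(DB)_\ell\|_2\le\sqrt{|T|}\,\|B\|_{\rm F}\qquad\text{for all }B\in\mathbb R^{n\times d}.
$$

Set $\kappa_\varnothing=1$.

**Theorem 1** (Oracle inequality). *Let Assumption 1 hold with $\alpha<1$, and let $\lambda\ge\max\{1,3\alpha\}\lambda_0$. With probability at least $1-2\delta$, every stationary point $\widehat B$ and every $T\subseteq\{1,\dots,r\}$ satisfy*

$$
\|\widehat B-B^\star\|_{\rm F}^2\le\inf_{B\in\mathbb R^{n\times d}}\Big\{\|B-B^\star\|_{\rm F}^2+4h\big((DB)_{T^c}\big)\Big\}+\frac{8\lambda^2|T|}{(1-\alpha)\kappa_T^2}+\sigma^2q_\delta. \tag{4}
$$

The proof is in Appendix A.

**Remark 1.** Since $\mathbb E\exp(\chi^2_m/4)=2^{m/2}\le e^{m/2}$, Markov's inequality gives the explicit bound

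$$
q_\delta\le2dC_G+4\log(1/\delta).
$$

### B. Comparison with the Printed Bound

After multiplication by $dn$, the assertion of [1, Theorem 1] is that (4) holds for all $\alpha<1$ with $\lambda=\lambda_0$, and with $q_\delta$ replaced by

$$
\tilde q_\delta=\frac{2d\left(C_G+2\sqrt{2C_G\log(d/\delta)}\right)}{1-\alpha}.
$$

We call this the *printed bound*. Its scalar version is the case $d=1$. It differs from Theorem 1 in two ways.

*The null-space term.* By Remark 1, $q_\delta\le\tilde q_\delta$ whenever $\log(1/\delta)\le2d^2C_G$. This includes the range $8\log(d/\delta)\le C_G$ in which the chi-squared estimate quoted in [1] applies. The proof in [1] uses that estimate for all $\delta$.

*The regularization parameter.* For $\alpha\le1/3$, Theorem 1 allows the printed value $\lambda=\lambda_0$. For larger $\alpha$ it allows $\lambda=3\alpha\lambda_0<3\lambda_0$, and the terms of (4) are then evaluated at this larger $\lambda$. The proof in [1] avoids an increase by applying the convex subgradient inequality $\langle z,v-u\rangle\le\rho(|v|)-\rho(|u|)$ to a non-convex penalty. For MCP with $v=0$ and $|u|>\lambda/\mu$, that inequality reads $0\le-\rho(|u|)$, which is false.

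**Remark 2.** For $d\ge300$, the condition $\lambda\ge\lambda_0$ suffices in Theorem 1 for every $\alpha<1$. See Appendix B.

In the remaining cases, the printed parameter can be kept at the price of larger constants. The next result is also proved in Appendix B.

**Proposition 1** (Bound at the printed parameter). *Let Assumption 1 hold with $\alpha<1$, let $\lambda\ge\lambda_0$, and put $\bar\alpha=\max\{\alpha,1/2\}$. With probability at least $1-2\delta$, every stationary point $\widehat B$, every $B$ and every $T$ satisfy*

$$
\|\widehat B-B^\star\|_{\rm F}^2\le\left(\frac{\bar\alpha\|B-B^\star\|_{\rm F}+2\lambda\sqrt{|T|}/\kappa_T}{1-\bar\alpha}\right)^2+\frac{4h((DB)_{T^c})}{1-\bar\alpha}+\sigma^2q_\delta .
$$

### C. Necessity of the Corrections

Both gaps in the argument of [1] affect its conclusion.

**Proposition 2** (Counterexamples). *Let $d=\sigma=1$, $\lambda=\lambda_0$ and $T=\varnothing$.*

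(a) *Let $G$ be connected, $B^\star=0$ and $\rho(t)=\lambda|t|$, with $\mu$ chosen so that $\alpha=1/2$. For all sufficiently small $\delta$, the printed bound fails with probability greater than $2\delta$.*

(b) *Fix $\delta\in(0,1/2)$. Let $G$ be the complete graph on an even number $n$ of nodes, and let $k=1$. There are signals $B^\star$ and MCP penalties with $\alpha<1$ for which the printed bound fails with probability tending to one as $n\to\infty$. This remains so when $\tilde q_\delta$ is replaced by $q_\delta$.*

The proof is in Appendix C. In part (b), $\alpha$ tends to one with $n$.

## V. Conclusions

The oracle inequality for non-convex GTF follows from one inequality per row and the maximization of a quadratic. The printed version requires a corrected null-space term and, under strong non-convexity, a larger regularization parameter. We have not determined the largest $\alpha$ for which $\lambda=\lambda_0$ always yields (4), and we do not claim that the factor $3\alpha$ is optimal.

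## Appendix

### A. Proof of Theorem 1

Because $\rho$ is non-decreasing and $\rho(t)/t$ is non-increasing, we have $0\le\rho'(t)\le\rho(t)/t\le\lambda$ for $t>0$, and $\rho(a+b)\le\rho(a)+\rho(b)$ for $a,b\ge0$. The convex function in Assumption 1(c) lies above its tangents, so

$$
\rho'(a)(b-a)\le\rho(b)-\rho(a)+\tfrac\mu2(b-a)^2\qquad(a,b\ge0). \tag{5}
$$

At $a=0$ this reads $\lambda b\le\rho(b)+\frac\mu2b^2$.

**Lemma 1** (One row). *Let $u,v,w\in\mathbb R^d$, let $z$ be a subgradient at $u$, and let $\|w\|_2\le\theta\lambda$ with $0\le\theta\le1$. Then*

$$
\langle w-z,u-v\rangle\le2\rho(\|v\|_2)+\tfrac{1+3\theta}{4}\,\mu\|u-v\|_2^2 .
$$

*Proof.* Put $a=\|u\|_2$, $b=\|v\|_2$ and $s=\|u-v\|_2$, so that $|b-a|\le s\le a+b$. By (2), the left side is at most $\theta\lambda s+\rho'(a)(b-a)$. This expression and the claimed bound are affine in $\theta$, so it suffices to compare them at the endpoints.

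For $\theta=1$, two applications of (5) and subadditivity give

$$
\lambda s+\rho'(a)(b-a)\le\rho(s)+\rho(b)-\rho(a)+\mu s^2\le2\rho(b)+\mu s^2 .
$$

For $\theta=0$, put $m=\frac12\min\{b,s\}$. Then

$$
\rho'(a)(b-a)\le2\lambda m\le2\rho(m)+\mu m^2\le2\rho(b)+\tfrac\mu4s^2. \qquad\blacksquare
$$

*Proof of Theorem 1.* Let $P=I-D^\dagger D$ be the orthogonal projection onto the null space of $D$, and let $W=(D^\dagger)^\top E$. Then $E=PE+D^\top W$. With $X=D^\top(W-Z)$, stationarity (3) gives the orthogonal decomposition

$$
\widehat B-B^\star=PE+X,\qquad\|\widehat B-B^\star\|_{\rm F}^2=\|PE\|_{\rm F}^2+\|X\|_{\rm F}^2. \tag{6}
$$

The variable $\|PE\|_{\rm F}^2/\sigma^2$ is $\chi^2$ with $dC_G$ degrees of freedom. Each of the $dr$ entries of $W$ is a centered Gaussian of variance at most $\sigma^2\zeta_k^2$, so it exceeds $\lambda_0/\sqrt d$ in absolute value with probability at most $2\delta/(edr)$. Hence, with probability at least $1-2\delta$,

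$$
\|PE\|_{\rm F}^2\le\sigma^2q_\delta\qquad\text{and}\qquad\max_\ell\|W_\ell\|_2\le\theta\lambda, \tag{7}
$$

where $\theta=\lambda_0/\lambda\le1$. We work on this event.

Fix $B$ and $T$, and put

$$
V=X+B^\star-B,\quad t=\|V\|_{\rm F},\quad H=h\big((DB)_{T^c}\big),\quad K=2\lambda\sqrt{|T|}/\kappa_T .
$$

By (6), $DV=D\widehat B-DB$. Therefore

$$
\langle X,V\rangle=\sum_\ell\big\langle W_\ell-Z_\ell,\ (D\widehat B)_\ell-(DB)_\ell\big\rangle .
$$

Since $\|W_\ell-Z_\ell\|_2\le2\lambda$, the rows in $T$ contribute at most $Kt$, by Definition 1. The other rows contribute at most $2H+\frac{1+3\theta}4\alpha t^2$, by Lemma 1 and $\mu\|DV\|_{\rm F}^2\le\alpha t^2$. Expanding the square of $B-B^\star=X-V$ now gives

$$
\|X\|_{\rm F}^2-\|B-B^\star\|_{\rm F}^2=2\langle X,V\rangle-t^2\le4H+2Kt-\Big(1-\tfrac{1+3\theta}{2}\alpha\Big)t^2. \tag{8}
$$

The hypothesis on $\lambda$ gives $3\theta\alpha\le1$. The right side of (8) is thus at most

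$$
4H+2Kt-\frac{1-\alpha}2t^2\le4H+\frac{2K^2}{1-\alpha}.
$$

Together with (6) and (7), this is (4). $\blacksquare$

### B. Proofs of Remark 2 and Proposition 1

*Proof of Remark 2.* The preceding proof needs only that (7) hold for some $\theta\le1$ with $3\theta\alpha\le1$. Each row $W_\ell$ is a standard Gaussian vector $\xi\in\mathbb R^d$ scaled by at most $\sigma\zeta_k$. Apply the Gaussian concentration inequality $\mathbb P(\|\xi\|_2>\sqrt d+s)\le e^{-s^2/2}$ and a union bound. With probability at least $1-\delta$,

$$
\max_\ell\|W_\ell\|_2\le\sigma\zeta_k\Big(\sqrt d+\sqrt{2\log(r/\delta)}\Big)\le\Big(\frac1{\sqrt{2\log(ed)}}+\frac1{\sqrt d}\Big)\lambda_0 .
$$

For $d\ge300$ the last factor is below $1/3$, so we may take $\theta=1/3$. $\blacksquare$

*Proof of Proposition 1.* Inequality (8) was derived using only $\lambda\ge\lambda_0$. Put $x=\|X\|_{\rm F}$ and $b=\|B-B^\star\|_{\rm F}$. Since $\theta\le1$, $t\le x+b$ and $2\bar\alpha-1\ge0$, it implies

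$$
x^2-b^2\le4H+2K(x+b)+(2\bar\alpha-1)(x+b)^2 .
$$

With $M=(\bar\alpha b+K)/(1-\bar\alpha)$, this rearranges to

$$
(x+b)(x-M)\le\frac{2H}{1-\bar\alpha}.
$$

Thus either $x\le M$, or $x^2-M^2\le2x(x-M)\le4H/(1-\bar\alpha)$. In both cases (6) and (7) give the claim. $\blacksquare$

### C. Proof of Proposition 2

We write $y,\beta^\star,\widehat\beta,z$ for the one-column matrices $Y,B^\star,\widehat B,Z$.

*Part (a).* Put $L=\log(1/\delta)$. The printed bound says that $\|\widehat\beta\|_2^2\le4(1+2\sqrt{2L})$. By (6), $\|\widehat\beta\|_2^2$ is at least the $\chi_1^2$ variable $\|PE\|_2^2$. The bound therefore fails with probability at least $\exp(-O(\sqrt L))$. For large $L$, this exceeds $2e^{-L}=2\delta$.

*Part (b).* Here $D=nQ$, where $Q=I-\frac1n\mathbf 1\mathbf 1^\top$. Hence $r=\|D\|=n$, $C_G=1$ and $\zeta_1=\sqrt{1-1/n}/n$. Put

$$
\tau=n\lambda_0\sim\sqrt{2\log n},\qquad\omega=\tau^{-2},\qquad\alpha=\frac{\tau}{\tau+\omega}.
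$$

Use MCP with $\mu=\alpha/n^2$. Let half the entries of $\beta^\star$ equal $\tau/3$ and the other half equal $-\tau/3$. Since $1/(1-\alpha)=1+\tau^3$, the choice $B=0$ in the printed bound gives

$$
\|\widehat\beta-\beta^\star\|_2^2-\|\beta^\star\|_2^2\le O(\log^{3/2}n), \tag{9}
$$

whether $\tilde q_\delta$ or $q_\delta$ is used. We show that the left side exceeds $\sqrt n$ with probability tending to one.

Put $u=Q\widehat\beta$. By (3), $y-u-nz=c\mathbf 1$ for some random scalar $c$. By (2), $|y_i-c|\le\tau$ if $u_i=0$, and otherwise

$$
|y_i-c|=|u_i|+(\tau-\alpha|u_i|)_+=\max\{|u_i|,\ \tau+(1-\alpha)|u_i|\}.
$$

Consequently $|y_i-c|\le\tau$ forces $u_i=0$, while $|y_i-c|>\tau+\omega=\tau/\alpha$ forces $|u_i|>\tau$.

Let $N_1$ and $N_2$ count the indices for which $|y_i-c|$ lies in $I_1=(\tau,\tau+\omega]$ and $I_2=(\tau+\omega,\infty)$, respectively. Since $Q\beta^\star=\beta^\star$, we have $\|\widehat\beta-\beta^\star\|_2\ge\|u-\beta^\star\|_2$. Hence

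$$
\|\widehat\beta-\beta^\star\|_2^2-\|\beta^\star\|_2^2\ge\sum_i|u_i|\Big(|u_i|-\frac{2\tau}3\Big)\ge\frac{\tau^2}9(3N_2-N_1). \tag{10}
$$

For $\xi\sim\mathcal N(m,1)$, let $p_j(m)=\mathbb P(|\xi|\in I_j)$. The density of $|\xi|$ is proportional to $e^{-t^2/2}\cosh(mt)$. Shifting $t\in I_1$ to $t+\omega\in I_2$ multiplies it by at least $e^{-t\omega-\omega^2/2}$, which exceeds $1/2$ for large $n$. Thus $p_1(m)\le2p_2(m)$ for every $m$.

The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that the empirical distribution function $F_N$ of $N$ independent samples from $F$ satisfies $\mathbb P(\sup|F_N-F|>s)\le2e^{-2Ns^2}$. Apply it to each half of $y$, with $s=n^{-1/2}\log n$. With probability tending to one, uniformly in $c\in\mathbb R$,

$$
N_j=\frac n2\big[p_j(\tau/3-c)+p_j(-\tau/3-c)\big]+O(\sqrt n\log n),\qquad j=1,2 .
$$

One of the two means $\pm\tau/3-c$ has absolute value at least $\tau/3$. For that mean,

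$$
p_2\ge\mathbb P\big(\mathcal N(0,1)>2\tau/3+\omega\big)=n^{-4/9+o(1)}.
$$

Since $3p_2-p_1\ge p_2$ for both means, we obtain

$$
3N_2-N_1\ge n^{5/9+o(1)}-O(\sqrt n\log n).
$$

By (10), the left side of (9) exceeds $\sqrt n$ with probability tending to one, so (9) fails. $\blacksquare$
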